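# Discretizing Gaussian Bayesian networks without changing their dependence structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretizing the variables of a Bayesian network normally destroys its conditional independences. We ask whether they can be kept exactly while the Kullback-Leibler loss is made arbitrarily small. For Gaussian networks the answer depends on the arithmetic of the parameters. It is positive for every faithful network with rational covariance matrix, on any directed acyclic graph, provided that a class may be a finite union of intervals. Rationality cannot be dropped. There are a graph with 30 nodes and a nonempty open set of parameters in which every rational point admits such discretizations and almost no point does, even with arbitrary measurable classes. The positive result is an existence theorem: on a homogeneous Gaussian chain, every sufficiently accurate solution has at least doubly exponentially many classes in the length of the chain.

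**JEL Classification:** C10, C18.

**Keywords:** Discretization, Conditional independence, Kullback-Leibler divergence, Gaussian Bayesian networks, Diophantine approximation.

## 1 Introduction

A Bayesian network (BN) describes a joint distribution through the conditional independences encoded by a directed acyclic graph (DAG). Many tools for BNs need finite state spaces, so continuous variables are commonly grouped into classes. This loses information. It also changes the model, because a variable that separates two others need not separate them once only its class is known.

Work on discretization has mainly concerned the choice of a good criterion. Friedman and Goldszmidt (1996) use description length, Monti and Cooper (1998) and Chen et al. (2017) use Bayesian scores, and Kozlov and Koller (1997) use the Kullback-Leibler (KL) divergence. Marella et al. (2015) minimize the KL divergence for one continuous variable with discrete parents. They close with the problem studied here: to discretize several variables accurately while leaving the association structure unchanged.

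What is known about this requirement is mostly discouraging. Slud (1989) shows that clipping a dependent stationary Gaussian sequence does not produce a Markov chain of any order. Sun et al. (2025) prove that thresholding the middle variable of a Gaussian chain makes its two neighbours conditionally dependent. Geiger and Al-Bashabsheh (2020) give sufficient conditions for given functions of a discrete Markov random field to retain its graph. None of these results decides whether some joint choice of all the partitions can be accurate and preserve the structure exactly.

We show that such a choice exists for every faithful Gaussian BN with rational covariance matrix (Theorem 2). Each discrete variable is a deterministic function of its own continuous variable, and each class is a finite union of intervals. The loss is arbitrarily small, and the discrete vector has exactly the conditional independences of the continuous one. We then show that the statement is false for general real parameters. For one DAG it fails at almost every point of an open set, although it holds at all rational points of that set (Theorem 9).

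Section 2 gives the construction. Section 3 contains the impossibility theorem and a lower bound on the number of classes. Open questions are collected in Section 4.

## 2 An exact discretization procedure

Let $G$ be a DAG on $\{1,\dots,n\}$, numbered so that parents precede children. A *Gaussian BN* on $G$ is a vector $X$ with

$$X_w=\sum_{v\in pa(w)}b_{vw}X_v+N_w ,$$

where the $N_w$ are independent centred normal variables with positive variances. Its covariance matrix $\Sigma$ is rational if and only if the coefficients and the error variances are rational.

A vector is *Markov* if its law factorizes according to $G$, or equivalently if every d-separation in $G$ is a conditional independence (Lauritzen (1996)). It is *faithful* if it has no other conditional independence.

A *discretization* is a vector $Y$ with $Y_v=q_v(X_v)$, where each $q_v$ is measurable and takes finitely many values. The level sets of $q_v$ are the *classes*. Let $f$ and $f_v$ be the joint and marginal densities of $X$, and put

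$$f_q(x)=\Pr(Y=q(x))\prod_v\frac{f_v(x_v)}{\Pr(Y_v=q_v(x_v))},\qquad KL(q)=KL(f\,\|\,f_q).$$

Thus $f_q$ is the piecewise constant approximation of $f$ on the scale where the marginals are uniform. This scale is used because the support is unbounded. We also write $\hat X_v=E(X_v|Y_v)$ and define the *distortion*

$$\varepsilon_v=\|X_v-\hat X_v\|/\|X_v\|>0 .$$

Norms without a subscript are $L^2$ norms. The two measures of accuracy are related as follows.

**Lemma 1.** *(i) If $\max_v\varepsilon_v\to0$ along a sequence of discretizations, then $KL(q)\to0$, and eventually every conditional dependence of $X$ is also one of $Y$.*

*(ii) If $X_v$ has correlation $r$ with another variable $X_w$, then $|r|\varepsilon_v^2\le4\sqrt{KL(q)}$.*

*Proof.* Let $\mathbb M$ denote the divergence of a joint law from the product of its marginals, so that $KL(q)=\mathbb M(X)-\mathbb M(Y)$.

(i) For every set $A$ of nodes, data processing gives $\mathbb M(\hat X_A)\le\mathbb M(Y_A)\le\mathbb M(X_A)<\infty$. The divergence is jointly lower semicontinuous under weak convergence (Posner (1975)), so $\mathbb M(Y_A)\to\mathbb M(X_A)$. Every conditional mutual information is a signed sum of such terms.

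(ii) We have $KL(q)\ge\mathbb M(X)-\mathbb M(Y_v,X_{-v})\ge I(X_v;X_w|Y_v)$. Standardize $X_v$ and $X_w$. The last term is the divergence between their joint density $p$ and the density $p'$ that makes them independent given $Y_v$. The mean of $X_vX_w$ is $r$ under $p$ and $r(1-\varepsilon_v^2)$ under $p'$, and its second moment is at most 3 under both. By Cauchy-Schwarz,
$$|r|\varepsilon_v^2\le2\sqrt3\,\|\sqrt p-\sqrt{p'}\|\le2\sqrt{3\,KL(p\|p')}.\qquad\square$$

**Theorem 2.** *Let $X$ be a Gaussian BN on any DAG. Suppose that $\Sigma$ is rational and that $\Sigma_{vw}\ne0$ whenever $w$ is a descendant of $v$. Then for every $\eta>0$ there is a Markov discretization, whose classes are finite unions of intervals, with $KL(q)\le\eta$ and $\max_v\varepsilon_v\le\eta$.*

*If $X$ is faithful, the condition on descendants is automatic and $Y$ can be chosen faithful.*

By Lemma 1(i), it suffices to obtain the Markov property together with $\max_v\varepsilon_v\le\eta$. The construction has three steps.

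**Step 1** Wrap each variable around a circle. From the discarded part, extract signals that link a node to its descendants and are invisible on the circles.

**Step 2** Discretize the nodes in reverse order by randomized rules, using the signals to cancel the dependence created by rounding.

**Step 3** Remove the randomization.

### 2.1 Step 1

Let $k$ be a common denominator of the coefficients, and divide $X_v$ by $Lk^{n-v}$, where $L$ is a large integer. All the $b_{vw}$ become integers and $\Sigma$ stays rational.

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\Theta=X\bmod1$, and let $\langle x\rangle$ be the representative of $x$ modulo 1 in $[-\frac12,\frac12)$. We fix $L$ so large that

$$\|X_v-\langle X_v\rangle\|\le\tfrac\eta2\|X_v\|\quad\text{for all }v.\tag{1}$$

Conditional expectations given $X\bmod M$ are defined by summing the Gaussian density over cosets. For bounded continuous functions they are continuous, so the identities below hold everywhere.

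The next lemma uses the fact that suitable exponential tilts of a Gaussian law cannot be detected by periodic functions. The same fact underlies the moment indeterminacy of the lognormal law (Heyde (1963)).

**Lemma 3.** *Let $v\neq w$ and $\Sigma_{vw}\ne0$. Let $M,J$ be positive integers and let $\delta>0$. There are continuous functions $h_0=1$, $h_1,\dots,h_J\ge0$ and $g_0,\dots,g_J\ge-\delta$, with a common period that is a multiple of $M$, such that $\sum_rg_r=1$ and*

$$E\big[h_s(X_v)\,g_r(X_w)\mid X\bmod M\big]=\mathbf 1\{r=s\},\qquad 0\le r,s\le J.\tag{2}$$

*Proof.* The regression coefficients of $X$ on a single coordinate $X_u$ are rational. This has the following consequence.

($*$) Every positive integer $M_0$ has a multiple that is a period of $x\mapsto E[H(X)|X_u=x]$ for all bounded $H$ with period $M_0$ in each coordinate.

Let $M_1$ be the multiple given by ($*$) for $M_0=M$ and $u=w$. Choose $t>0$ such that $t\Sigma_{uv}\in M_1\mathbb Z$ for all $u$. Such $t$ can be arbitrarily large. Put $\ell=t\Sigma_{vw}\ne0$ and

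$$W_s=\exp\big(stX_v-s^2t^2\Sigma_{vv}/2\big).$$

Weighting by $W_s$ translates each $X_u$ by $st\Sigma_{uv}$. Hence, for bounded $g$ and bounded $M$-periodic $H$,

$$E[W_s\,g(X_w)H(X)]=E[g(X_w+s\ell)H(X)].\tag{3}$$

Let $\chi_0,\dots,\chi_J$ be a continuous partition of unity with period $M_2=(J+1)|\ell|$, such that $\chi_r=1$ within distance $|\ell|/3$ of $r\ell$. Consider the stochastic matrix

$$A_{sr}(x)=E[\chi_r(X_w+s\ell)\mid X_w\equiv x\bmod M_1].$$

As $t\to\infty$, it tends to the identity uniformly in $x$. For large $t$ we may therefore define

$$g_r(x)=\sum_j\chi_j(x)\,(A(x)^{-1})_{jr},$$

and we have $g_r\ge-\delta$ and $\sum_rg_r=1$. Since $M_1$ divides $\ell$,

$$E[g_r(X_w+s\ell)\mid X_w\bmod M_1]=\mathbf 1\{r=s\}.$$

By the choice of $M_1$, the value of (3) for $g=g_r$ is then $\mathbf 1\{r=s\}\,EH(X)$.

Finally, let $M_3$ be given by ($*$) for $M_0=M_2$ and $u=v$. Since $E[g_r(X_w)H(X)|X_v]$ has period $M_3$, we may replace $W_s$ in (3) by

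$$h_s(X_v)=E[W_s\mid X_v\bmod M_3].$$

This is a ratio of two wrapped normal densities, so it is positive and continuous. $\square$

### 2.2 Step 2

Our randomized rules have two arguments: a point $\theta$ of the circle, and a real number $x$ from which the signals are read. We treat them as unrelated until Step 3.

Let $U=\{v+1,\dots,n\}$. For a vector of offsets $z\in\mathbb T^U$, define $\Theta^z$ by

$$\Theta^z_w=z_w+\sum_{u\in pa(w)\cap U}b_{uw}\Theta^z_u+N_w\pmod 1,\qquad w\in U.$$

A *scheme* on $U$ is a family of strictly positive probability kernels $K_w(y_w|\theta,x)$, $w\in U$, on finite sets. The kernels are continuous in $(\theta,x)\in\mathbb T\times\mathbb R$, have an integer period in $x$, and satisfy three conditions.

**(S1)** For every $\theta\in\mathbb T^U$ and every $y$, the quantity
$$P(y|\theta)=E\Big[\prod_{w\in U}K_w(y_w|\theta_w,X_w)\,\Big|\,\Theta\Big]$$
does not depend on $\Theta$. It is a trigonometric polynomial in $\theta$.

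**(S2)** There are continuous real functions $p_w$, each summing to one over $y_w$, such that for all $z$
$$E\,P(y|\Theta^z)=\prod_{w\in U}p_w(y_w\mid y_{pa(w)\cap U};z_w).$$

**(S3)** The $y_w$-marginal of $P(\cdot|\theta)$ depends only on $\theta_w$. If $Y_w$ is drawn from it at $\theta_w=\Theta_w$, then some function of $Y_w$ is within $\frac\eta2\|X_w\|$ of $\langle X_w\rangle$ in $L^2$.

**Proposition 4.** *There is a scheme on $\{1,\dots,n\}$.*

*Proof.* We start from the empty scheme and show how to pass from $U=\{v+1,\dots,n\}$ to $U\cup\{v\}$.

Write $e(t)=e^{2\pi it}$. For $m\ge2$, let $F$ be the Fejér kernel mixed with the uniform density, with Fourier coefficients

$$\hat F(0)=1,\qquad \hat F(k)=(1-1/m)(1-|k|/m)_+\quad(k\ne0).$$

It is strictly positive. Let $\Gamma\subset\mathbb T$ be the subgroup of order $2m$. Averaging over $\Gamma$ integrates trigonometric polynomials of degree below $2m$ exactly, so

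$$\frac1{2m}\sum_{a\in\Gamma}F(a-\theta)\,e(k(a-\theta))=\hat F(k),\qquad|k|<m.\tag{4}$$

Let $ch$ be the set of children of $v$. The value of $Y_v$ will be a vector $a\in\Gamma^{ch\cup\{v\}}$ with marginal law

$$\lambda_a(\theta_v)=\prod_{w\in ch\cup\{v\}}\frac{F(a_w-\theta_v)}{2m}.\tag{5}$$

Thus $\theta_v$ is rounded at random once for each child and once for $v$ itself. By (4), the low Fourier moments of the rounding error do not depend on $\theta_v$, as in dithered quantization (Gray and Stockham (1993)). The case $k=1$ shows that the error tends to zero in probability as $m\to\infty$, uniformly in $\theta_v$. Hence $\langle a_v\rangle$ meets the requirement in (S3) for large $m$.

If $v$ has no children, we take $K_v(a|\theta_v,x)=\lambda_a(\theta_v)$ and the step is complete. Otherwise, let $\mathcal D$ be the set of descendants of $v$. Let $d$ bound the degree of $P$ in each variable, and let $\kappa>0$ be a lower bound for all the kernels $K_w$.

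*(a) A polytope of modifications.* For a signed measure $\mu$ of total mass one on $\mathbb T^{\mathcal D}$, put

$$(\mu P)(y|\theta)=\int P(y|\theta+t)\,\mu(dt),$$

where only the coordinates in $\mathcal D$ are shifted. This is a linear function of the vector $\hat\mu$ of coefficients $\int e(j\cdot t)\mu(dt)$, $j\in\{-d,\dots,d\}^{\mathcal D}$. These vectors form a finite-dimensional real affine space $\mathcal A$. It is the affine span of the vectors $\hat\delta_t$ of the point masses.

Consider first a single circle. Adding to $\delta_t$ small trigonometric densities of mean zero fills a neighbourhood of $\hat\delta_t$. By compactness, there are signed measures $\mu_1,\dots,\mu_J$ on $\mathbb T$, of total mass one and negative mass at most $\kappa/2$, such that every $\hat\delta_t$ is interior to the convex hull of $\hat\mu_1,\dots,\hat\mu_J$.

For $s\in\mathcal S=\{1,\dots,J\}^{\mathcal D}$, put $\mu_s=\bigotimes_w\mu_{s_w}$, and let $\Pi$ be the convex hull of the $\hat\mu_s$. Taking products shows that every $\hat\delta_t$, $t\in\mathbb T^{\mathcal D}$, is a convex combination of the $\hat\mu_s$ with all weights positive. Therefore $\Pi$ spans $\mathcal A$, and its interior contains the compact set of all $\hat\delta_t$. We write $\mu_0=\delta_0$ and $o=\hat\delta_0$.

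*(b) Letting $v$ select a modification.* For $w\in\mathcal D$ and $0\le r\le J$, set

$$K^r_w(y|\theta,x)=\int K_w(y|\theta+t,x)\,\mu_r(dt).$$

These are probability kernels bounded below by $\kappa/2$.

Apply Lemma 3, with $\delta=\kappa/(4J+4)$, to the pairs $(v,w)$, $w\in\mathcal D$, one after another. The first time, let $M$ be a common integer period of the existing kernels. Afterwards, let $M$ be the period produced by the previous application. Call the resulting functions $h_{w,s}$ and $g_{w,r}$, and put

$$K'_w=\sum_{r=0}^Jg_{w,r}(x)K^r_w,\qquad h_s=\prod_{w\in\mathcal D}h_{w,s_w}.$$

Then $K'_w$ is a probability kernel bounded below by $\kappa/2-(J+1)\delta=\kappa/4$. For $w\in U\setminus\mathcal D$, let $K'_w=K_w$.

Expand the product of the $K'_w$ and apply (2) successively, from the largest modulus to the smallest. At each application, all the remaining factors are periodic for that modulus. A final use of (S1) gives

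$$E\Big[h_s(X_v)\prod_{w\in U}K'_w(y_w|\theta_w,X_w)\,\Big|\,\Theta\Big]=(\mu_sP)(y|\theta),\qquad s\in\mathcal S\cup\{0\},\tag{6}$$

where $h_0=1$. The $h_s$ are bounded, and nothing in (a) or (b) depends on $m$.

*(c) The modification we need.* For $w\in ch$, increasing the offset $z_w$ by $b_{vw}t$ adds $t\tau^w$ to $\Theta^z$, where $\tau^w$ is an integer vector supported on $\mathcal D$. Let $d'\geq1$ bound $|j\cdot\tau^w|$ for all $w\in ch$ and all $j\in\{-d,\dots,d\}^{\mathcal D}$. Take $m>d'$, and let $\omega$ be a signed measure on $\mathbb T$ with $\hat\omega(k)=1/\hat F(k)$ for $|k|\le d'$.

Let $\nu_a$ be the image of $\omega^{\otimes ch}$ under the map

$$(t_w)_{w\in ch}\mapsto\sum_{w\in ch}(a_w-\theta_v+t_w)\tau^w .$$

It depends on $\theta_v$, which we omit from the notation. Its coefficients are

$$\hat\nu_a(j)=\prod_{w\in ch}\frac{e\big((j\cdot\tau^w)(a_w-\theta_v)\big)}{\hat F(j\cdot\tau^w)} .$$

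By (4),

$$\sum_a\lambda_a\hat\nu_a=o.\tag{7}$$

As $m\to\infty$, the denominators tend to one. So for all large $m$, all $a$ and all $\theta_v$, the vectors $\hat\nu_a$ lie in one compact subset of the interior of $\Pi$. Moreover, $\sum_a\lambda_a|\hat\nu_a-o|\to0$ uniformly in $\theta_v$.

*(d) The kernel of $v$.* Triangulate the boundary of $\Pi$ without new vertices and join it to $o$. Barycentric coordinates give

$$\hat\nu_a=(1-\gamma_a)\,o+\sum_{s\in\mathcal S}\beta_{as}\hat\mu_s,\qquad\beta_{as}\ge0,\quad\gamma_a=\sum_s\beta_{as}<1.\tag{8}$$

The $\beta_{as}$ are continuous in $\theta_v$, and $\gamma_a$ is at most a fixed multiple of $|\hat\nu_a-o|$. Put $\bar\beta_s=\sum_a\lambda_a\beta_{as}$ and $\bar\gamma=\sum_s\bar\beta_s$. By (7) and (8),

$$\sum_s\bar\beta_s\hat\mu_s=\bar\gamma\,o.\tag{9}$$

By (c), we can fix $m$ large enough for (S3) and so large that $\bar\gamma\max(1,\max_s\sup h_s)\le\frac12$ for all $\theta_v$. Define

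$$K_v(a|\theta_v,x)=\lambda_a\left[\sum_{s\in\mathcal S}\beta_{as}h_s(x)+(1-\gamma_a)\frac{1-\sum_{s\in\mathcal S}\bar\beta_sh_s(x)}{1-\bar\gamma}\right].$$

This function is continuous, strictly positive and periodic in $x$, and it sums to one over $a$. By (6), (9) and (8), the conditional expectation in (S1) for the kernels $K_v$ and $K'_w$ equals

$$\lambda_a\Big[\sum_s\beta_{as}\,\mu_sP+(1-\gamma_a)P\Big]=\lambda_a(\theta_v)\,(\nu_aP)(y|\theta_U).\tag{10}$$

*(e) Verification.* Expression (10) is a trigonometric polynomial in $(\theta_v,\theta_U)$, which gives (S1). Its sum over $y$ is $\lambda_a$, and by (7) its sum over $a$ is $P$. This gives (S3).

For (S2), condition on $\theta_v=z_v+N_v \bmod 1$. Each child $w$ then has offset $z_w+b_{vw}\theta_v$ in the system on $U$. The shift defining $\nu_a$ changes this offset to $z_w+b_{vw}(a_w+t_w)$, in which $\theta_v$ has cancelled. By (S2) for $U$, the expectation of (10) is therefore

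$$E\lambda_a(z_v+N_v)\prod_{w\in ch}\int p_w\big(y_w\mid y_{pa(w)\cap U};z_w+b_{vw}(a_w+t)\big)\,\omega(dt)\prod_{w\in U\setminus ch}p_w(y_w\mid y_{pa(w)\cap U};z_w).$$

This product has the form required in (S2). $\square$

### 2.3 Step 3

Randomization is removed in the manner of Dvoretzky et al. (1951). To obtain finite unions of intervals we use the following theorem of Stromquist and Woodall (1985). Given finitely many finite nonatomic measures on an interval and $p\in[0,1]$, some finite union of subintervals carries the fraction $p$ of each measure.

**Lemma 5.** *Let $K(a|x)$ be a probability kernel from $\mathbb R$ to a finite set, bounded below by $\kappa>0$, and let $\phi_1,\dots,\phi_k\in L^1(\mathbb R)$. There is a partition of $\mathbb R$ into finite unions of intervals $I_a$ with $\int_{I_a}\phi_j=\int K(a|x)\phi_j(x)\,dx$ for all $a$ and $j$.*

*Proof.* The arrays of integrals obtained from all kernels form a finite-dimensional convex set. The array of $K$ is in its relative interior, because $K+\kappa(K-K')$ is a kernel for every kernel $K'$. Step kernels with finitely many steps give a dense convex subset, and such a subset contains the relative interior. So some step kernel has the same array as $K$.

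Now split each of its steps in the prescribed proportions, by applying the Stromquist-Woodall theorem repeatedly to the positive and negative parts of the $\phi_j$. $\square$

*Proof of Theorem 2.* Take the scheme of Proposition 4. Given $X$, draw the $Y_w$ independently from $K_w(\cdot|\Theta_w,X_w)$. By (S1), $\Pr(Y=y|\Theta)=P(y|\Theta)$. By (S2) with $z=0$,

$$\Pr(Y=y)=\prod_wp_w(y_w\mid y_{pa(w)};0).$$

The left side is strictly positive. Summing out $y_n,y_{n-1},\dots$ shows that $p_w$ is the conditional law of $Y_w$ given all its predecessors. Hence $Y$ is Markov. By (1) and (S3), $\varepsilon_w\le\eta$ for all $w$.

Apply Lemma 5 to one variable $v$ at a time, with the functions $xf_v(x)$ and $f_v(x)\Pr(Y_{-v}=y|X_v=x)$ for all $y$. This makes $Y_v$ a function of $X_v$, and changes neither the law of $Y$ nor any distortion. $\square$

## 3 Limits of exact discretization

### 3.1 Constraints on the distortions

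Let $Y$ be a Markov discretization, and let $S$ d-separate the sets $A$ and $A^*$. For functions $\psi(Y_A,Y_S)$ and $\psi^*(Y_{A^*},Y_S)$, put $u=E(\psi|X_S)$ and $u^*=E(\psi^*|X_S)$. Computing $E\psi\psi^*$ first by conditioning on $X_S$ and then by conditioning on $Y_S$ gives

$$E\,\mathrm{Cov}(u,u^*\mid Y_S)=0.\tag{11}$$

This explains why Theorem 2 needs unions of intervals. In a chain of three correlated variables, indicators of half-lines at the two ends give strictly monotone $u$ and $u^*$, which violates (11).

We shall use a quantitative form of this remark. Let $W$ be normal, let $\mathcal F$ be a $\sigma$-field, and let $s,s^*$ have derivative at least $\frac12$ on $[-T,T]$. Then, for $0<\zeta<1$,

$$\|W-E(W|\mathcal F)\|^2\le4\,E\,\mathrm{Cov}(s(W),s^*(W)\mid\mathcal F)+O\big(\Pr(|W|>T)^\zeta\big).\tag{12}$$

The constant depends only on $\zeta$ and on bounds for the moments of $W$, $s(W)$ and $s^*(W)$. To prove (12), let $W'$ be a conditionally independent copy of $W$ given $\mathcal F$. When $|W|,|W'|\le T$, we have

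$$(W-W')^2\le4\,(s(W)-s(W'))(s^*(W)-s^*(W')).$$

Take expectations and apply Hölder's inequality on the complementary event.

**Lemma 6.** *Let $W$ d-separate $V$ and $V^*$ in a Gaussian BN. Suppose that its correlations with them are nonzero and at most $\rho<1$ in absolute value, and let $1<\sigma<(1+\rho^{-2})/2$. There is $\delta_0>0$, depending only on $\sigma$ and the two correlations, such that every Markov discretization with $\varepsilon_V,\varepsilon_{V^*}\le\delta\le\delta_0$ has $\varepsilon_W\le\delta^\sigma$.*

*Proof.* Standardize the variables, let $r$ be the correlation of $V$ and $W$, and put

$$u(x)=E(\hat V|W=x)/r=x-E(V-\hat V|W=x)/r.$$

By Jensen's inequality, each moment of $u(W)$ is bounded independently of the discretization.

Let $k_x$ be the density of $N(rx,1-r^2)$ with respect to $N(0,1)$. Completing the square gives

$$\|\partial_xk_x(V)\|=O\Big((1+|x|)\exp\frac{r^2x^2}{2(1+r^2)}\Big).$$

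With $p=1+\rho^{-2}$, Cauchy-Schwarz yields $|u'(x)-1|=O(\delta(1+|x|)e^{x^2/(2p)})$.

Choose $p'$ with $2\sigma<p'<p$, and let $T^2=2p'\log(1/\delta)$. For small $\delta$ we have $u'\ge\frac12$ on $[-T,T]$, and the same holds for the function $u^*$ built from $V^*$. Also $\Pr(|W|>T)\le2\delta^{p'}$. By (11) and (12), $\varepsilon_W^2=O(\delta^{\zeta p'})$. It remains to take $\zeta$ with $\zeta p'>2\sigma$. $\square$

**Corollary 7.** *Let $0<\rho<1$ and $1<\sigma<(1+\rho^{-2})/2$. There is $\eta>0$ such that the following holds for all $m\ge1$. If a Gaussian chain of $2m+1$ variables with neighbour correlation $\rho$ has a Markov discretization with $KL(q)\le\eta$, then its middle variable has at least $\frac13\,2^{\sigma^m}$ classes.*

*Proof.* By Lemma 1(ii), for small $\eta$ all distortions are at most $\min(\delta_0,\frac12)$. Applying Lemma 6 in $m$ rounds, moving inwards, gives $\varepsilon_{m+1}\le2^{-\sigma^m}$. A standard normal variable is within $1/(2k)$ of a given set of $k$ points with probability less than $\frac12$. Hence $k$ classes give distortion at least $1/(3k)$. $\square$

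### 3.2 Networks that cannot be discretized

Let $G^*$ be the following DAG with 30 nodes. There are two roots $Z_1,Z_2$ and four *hubs*, and each root is the only parent of two hubs. To each hub $R$ we attach two triples $(B,C,D)$ of new nodes, with

$$pa(B)=\{R,Z_1\},\qquad pa(C)=\{R,Z_2\},\qquad pa(D)=\{B,C\}.$$

Let $\Omega_\rho$ be the open set of parameters in which all error variances lie in $(1,2)$, the coefficients of arrows into the nodes $D$ lie in $(\rho^2,2\rho^2)$, and all other coefficients lie in $(\rho,2\rho)$. Each triple has a *path ratio*

$$\alpha=\frac{b_{RC}\,b_{CD}}{b_{RB}\,b_{BD}}\in(\tfrac14,4).$$

Call $\alpha$ *Diophantine* if, for some $c,l>0$, we have $|j-\alpha k|\ge ck^{-l}$ for all integers $j$ and $k\ge1$. Almost every real number is Diophantine, and so is every irrational algebraic number.

**Theorem 9.** *There is $\rho>0$ for which the following holds.*

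*(i) Every rational point of $\Omega_\rho$ has Markov discretizations with arbitrarily small $KL(q)$.*

*(ii) At every point of $\Omega_\rho$ whose eight path ratios are Diophantine, and hence at almost every point, the infimum of $KL(q)$ over all Markov discretizations is positive. The number and shape of the classes are unrestricted.*

The idea of (ii) is that accurate roots force $Y_B$ and $Y_C$ to reveal $B$ and $C$ modulo a common period. An irrational path ratio turns these two residues into information on $R$ itself, which forces the hubs to be accurate. Lemma 6 then makes the roots more accurate than they were assumed to be.

*Proof.* All coefficients are positive, so (i) follows from Theorem 2.

For (ii), suppose that $KL(q)\to0$ along a sequence of Markov discretizations. By Lemma 1(ii), all distortions tend to zero. Put

$$\varepsilon=\max(\varepsilon_{Z_1},\varepsilon_{Z_2})>0,\qquad T^2=\tfrac1{20}\log(1/\varepsilon).$$

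All statements below are meant far enough along the sequence. Constants in $O(\cdot)$ may depend on the network. The requirements that $\rho$ be small involve only absolute constants.

Fix a triple. After rescaling $B$ and $C$, we have

$$B=bR+b'Z_1+N_B,\qquad C=\alpha bR+c'Z_2+N_C,\qquad D=\rho^2(B+C)+N_D.$$

Here $b,b',\alpha b,c'\in(\rho,4\rho)$, and $N_B,N_C$ have variances in $(1,8)$. For small $\rho$, the covariance matrix of $(B,C)$ has eigenvalues in $[1,9]$, and $\mathrm{Var}\,R\le3$.

*(a) The classes of $B$ and $C$ almost determine a function of $B+C$.* Write $\mathrm{sign}\,\hat D=\psi(D)$, and let $g(s)=E\psi(\rho^2s+N_D)$. Then $|g'|\le1$. Since $\varepsilon_D\to0$, the bounded functions $\psi$ converge to the sign function locally in $L^1$. Differentiating the Gaussian density shows that $g'\ge c$ on $[-1,1]$ for a constant $c>0$.

The cross-covariance matrix of $(Z_1,Z_2)$ and $(B,C)$ has diagonal entries at least $\rho$ and off-diagonal entries in $[0,16\rho^2]$. So, for small $\rho$, there is a linear form $\ell$ with

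$$E[\ell(Z)\mid B,C]=\rho^2(B+C),$$

whose coefficients are bounded by an absolute multiple of $\rho$. We may thus assume $\mathrm{Var}\,\ell(Z)\le\frac12$. Given $(B,C)$, the variable $D$ then has the law of $\ell(Z)+N'$, where $N'$ is an independent centred normal variable of variance at least $\frac12$. It follows that

$$g(B+C)=E[h(\ell(Z))\mid B,C],\qquad h(t)=E\psi(t+N'),\qquad |h'|\le2 .$$

Apply (11) with $S=\{B,C\}$, $u=g(B+C)$ and $u^*=E[h(\ell(\hat Z))|B,C]$. It gives $\|u-E(u|Y_S)\|\le\|u-u^*\|=O(\varepsilon)$. Hence, for some function $H$,

$$\|g(B+C)-H(Y_B,Y_C)\|=O(\varepsilon).\tag{13}$$

*(b) Points in one class differ by an approximate period of $g$.* On $[-T,T]\times[-3T,3T]$, the density of $(B,C)$ is at least a constant times $e^{-5T^2}=\varepsilon^{1/4}$. Call $x\in[-T,T]$ *good* for $B$ if

$$\int_{-3T}^{3T}|g(x+t)-H(q_B(x),q_C(t))|\,dt\le\varepsilon^{1/2}.$$

By (13) and Markov's inequality, the other points of $[-T,T]$ have Lebesgue measure $O(\varepsilon^{1/4})$. Also $\Pr(|B|>T)\le2e^{-T^2/18}$. So $B$ is good with probability $1-O(\varepsilon^{1/360})$. Good points for $C$ are defined symmetrically and satisfy the same bound.

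Let $x,x'$ be good points of the same class. The function $t\mapsto g(x+t)-g(x'+t)$ is 2-Lipschitz and has $L^1$ norm at most $2\varepsilon^{1/2}$ on $[-3T,3T]$. It is therefore bounded there by $3\varepsilon^{1/4}$. So $p=x-x'$ satisfies

$$|p|\le2T,\qquad|g(s+p)-g(s)|\le3\varepsilon^{1/4}\quad\text{for }|s|\le2T.\tag{14}$$

Let $\mathcal P$ be the symmetric set of all these differences, for both $B$ and $C$.

*(c) The approximate periods lie close to a lattice.* The argument is an approximate form of the one behind the periodicity theorem of Fine and Wilf (1965).

Suppose that $s\in[-1,1]$ is a sum of $l$ elements of $\mathcal P$. Order the terms so that the partial sums stay in $[-2T,2T]$, by choosing whenever possible a term whose sign is opposite to that of the current sum. Then (14) and the bound on $g'$ give

$$c|s|\le|g(s)-g(0)|\le3l\varepsilon^{1/4}.\tag{15}$$

If $\mathcal P\subset[-1,1]$, put $\Delta=1$. Otherwise, start with an element $\Delta>1$ of $\mathcal P$. As long as some $p\in\mathcal P$ is at distance more than 1 from $\Delta\mathbb Z$, replace $\Delta$ by that distance. Each replacement at least halves $\Delta$. It also multiplies the number of elements of $\mathcal P$ needed to express $\Delta$ as a sum by at most $2T+2$.

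In either case we end with $1\le\Delta\le2T$, and each $p\in\mathcal P$ differs from a point of $\Delta\mathbb Z$ by a number in $[-1,1]$ that is a sum of at most

$$(2T+2)^{1+\log_2(2T)}=\varepsilon^{-o(1)}$$

elements of $\mathcal P$. By (15), every $p\in\mathcal P$ is within $\varepsilon^{1/5}$ of $\Delta\mathbb Z$.

Choose a representative in each class, taking a good point whenever there is one. This defines functions $\tilde B$ of $Y_B$ and $\tilde C$ of $Y_C$. With probability $1-O(\varepsilon^{1/360})$, both $B-\tilde B$ and $C-\tilde C$ are within $\varepsilon^{1/5}$ of $\Delta\mathbb Z$.

*(d) Two residues give a monotone function of the hub.* Let $Q=\lceil8\pi\rho T\rceil$. Dirichlet's theorem gives integers $j,k$ with $1\le k\le Q$ and $|j-\alpha k|\le1/Q$. In particular $|j|\le5Q$. Put

$$\xi=2\pi b(j-\alpha k)/\Delta .$$

Then $|\xi|\le1/T$. Since $\alpha$ is Diophantine, we also have $|\xi|\ge T^{-O(1)}=\varepsilon^{o(1)}$. Consider the following function of $(Y_B,Y_C,Y_{Z_1},Y_{Z_2})$:

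$$\Psi=\sin\Big(\frac{2\pi}\Delta\big[j(\tilde B-b'\hat Z_1)-k(\tilde C-c'\hat Z_2)\big]\Big).$$

By (c), it is within $O(\varepsilon^{1/720})$ in $L^2$ of

$$\sin\big(\xi R+2\pi(jN_B-kN_C)/\Delta\big).$$

The conditional expectation of this last variable given $(R,Z_1,Z_2)$ is $\Lambda\sin(\xi R)$, where

$$\Lambda=\exp\big(-2\pi^2(j^2\,\mathrm{Var}N_B+k^2\,\mathrm{Var}N_C)/\Delta^2\big)\ge\exp(-416\pi^2Q^2).$$

Eventually $Q\le26\rho T$. For small $\rho$ we therefore have $\Lambda|\xi|\ge\varepsilon^{1/1440}$, and

$$\Big\|E\Big[\frac\Psi{\Lambda\xi}\,\Big|\,R,Z_1,Z_2\Big]-s(R)\Big\|=O(\varepsilon^{1/1440}),\qquad s(x)=\frac{\sin\xi x}\xi.\tag{16}$$

Note that $|s(x)|\le|x|$ everywhere and $s'\ge\cos1>\frac12$ on $[-T,T]$.

*(e) The hubs are accurate.* The second triple $(B^*,C^*,D^*)$ attached to $R$ gives a function $s^*$ with the same properties. The set $S=\{R,Z_1,Z_2\}$ d-separates $\{B,C\}$ from $\{B^*,C^*\}$. By (11) and (16),

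$$E\,\mathrm{Cov}(s(R),s^*(R)\mid Y_S)=O(\varepsilon^{1/1440}).$$

Since $\Pr(|R|>T)\le2\varepsilon^{1/120}$, inequality (12) with $\zeta=\frac12$ gives

$$\|R-E(R|Y_R,Y_{Z_1},Y_{Z_2})\|=O(\varepsilon^{1/2880}).\tag{17}$$

We next remove the roots from the conditioning. The hub is independent of one root and has correlation at most $3\rho<\frac12$ with the other. So the law that makes $R$ independent of $(Z_1,Z_2)$, with the same marginals, has a square integrable density with respect to the true law. By Cauchy-Schwarz, the error in (17) has $L^1$ norm $O(\varepsilon^{1/2880})$ under this product law.

Fixing a suitable value of $(Y_{Z_1},Y_{Z_2})$, we obtain a function of $Y_R$ alone with the same $L^1$ error. Hence $\|R-\hat R\|_1=O(\varepsilon^{1/2880})$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ now yields

$$\varepsilon_R=O(\varepsilon^{1/8640})\quad\text{for each of the four hubs.}$$

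*(f) Contradiction.* Each root d-separates its two hubs, and its correlations with them lie in $(0,3\rho]$. For small $\rho$, Lemma 6 applies with $\sigma=17280$. It gives $\varepsilon=O(\varepsilon^2)$, which is impossible because $\varepsilon$ is positive and tends to zero. $\square$

## 4 Conclusions and future work

Marella et al. (2015) asked for accurate discretizations of several variables that leave the association structure unchanged. For faithful Gaussian networks with rational covariance matrix they exist on every DAG and at every accuracy, if classes may be finite unions of intervals. For real parameters they can fail to exist on a set of positive measure. In $\Omega_\rho$ both behaviours are dense, so knowing the parameters to finite precision does not tell us which one occurs.

The construction assumes known parameters and is not proposed as a practical algorithm. Corollary 7 shows that on long chains no accurate and exact method can have tables of moderate size. We have not proved a matching upper bound on the number of classes.

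Two further questions remain open. The first is to characterize the DAGs for which Theorem 2 holds at all faithful real parameters. Our obstruction uses two directed paths between the same pair of nodes, so polytrees are the natural first case. The second is to find the smallest violation of the Markov property that is compatible with a given loss and a given number of classes.
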